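# The exact price of an unknown target accuracy in noisy consensus SGD with gradient skipping

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the noisy consensus method with random gradient skipping of Mukherjee and Chakraborty. When tuned to a known accuracy $\epsilon$, it solves smooth non-convex decentralized problems with $O(1/\epsilon^3)$ communication rounds and $O(1/\epsilon^2)$ stochastic gradients. We determine which costs a single deterministic parameter schedule can attain for all small $\epsilon$ at once. The network is fixed, the worst case is over all dimensions and all zero-mean bounded-variance noises, and the effective gradient steps are bounded. Under these conditions, $O(K_j)$ rounds and $O(N_j)$ expected gradients at accuracy $2^{-j}$ are attainable if and only if $\sum_j 8^j/K_j$ and $\sum_j 4^j/N_j$ both converge. Consequently, the $\log^3(1/\epsilon)$ overhead stated for this method can be reduced to $\log(1/\epsilon)(\log\log(1/\epsilon))^2$, but not to $\log(1/\epsilon)\log\log(1/\epsilon)$. We also show that white Gaussian channel noise is strictly easier than the worst case. Under such noise one schedule attains $O(1/\epsilon^3)$ rounds for all small $\epsilon$, in every dimension, while the condition on the gradient count remains necessary.**

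***Index Terms*— Decentralized Optimization, Channel Noise, Lower Bounds, Step-Size Schedules, Non-Convex Optimization.**

## I. Introduction

We consider $m$ nodes which minimize $f=(1/m)\sum_i f_i$ over a network with noisy links, where only node $i$ can sample gradients of $f_i$. A standard approach combines a stochastic gradient step with a damped consensus step. For smooth non-convex functions, the method of [2] uses $O(1/\epsilon^3)$ rounds and as many gradients. The primal-dual method of [4] has the same round exponent over noisy links. Mukherjee and Chakraborty [1] let each node skip its gradient computation at random. This lowers the expected number of gradients per node to $O(1/(m\epsilon^2))$, which is optimal in $\epsilon$ [5], and uses $O(1/(m\epsilon^3))$ rounds.

These guarantees use parameters tuned to $\epsilon$. If $\epsilon$ is unknown, the parameters must vary with time. Diminishing steps give an error of order $K^{-1/3+\varepsilon}$ after $K$ rounds, for any $\varepsilon>0$ [3]. Remark 1 of [1] proposes a power-law schedule and states both costs with an extra factor $\log^3(1/\epsilon)$. It is natural to ask how much of this loss is necessary. The method has three parameter sequences, and they need not be monotone or regular.

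In this work, we answer this question up to constant factors for each fixed network (see Table I). Our main contributions are as follows.

**(i).** We show that the round costs of every deterministic schedule satisfy a summability condition across accuracies. The gradient costs satisfy a second such condition if the effective steps are bounded.

**(ii).** We show that these two conditions are jointly sufficient. The schedules we construct retain the $1/m$ speed-up of [1] for small $\epsilon$.

**(iii).** We show that under white Gaussian channel noise the overhead in rounds can be removed, while the overhead in gradients cannot.

| Reference | $\epsilon$ known | Channel noise | Gradient computations | Communication rounds |
|---|---|---|---|---|
| [2] | Yes | General | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| [1], Corollary 1 | Yes | General | $\epsilon^{-2}$ | $\epsilon^{-3}$ |
| [1], Remark 1 | No | General | $\epsilon^{-2}\ell^3$ | $\epsilon^{-3}\ell^3$ |
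| Attainable (Theorem 2) | No | General | $\epsilon^{-2}\ell\log^2\ell$ | $\epsilon^{-3}\ell\log^2\ell$ |
| Neither attainable (Theorem 1) | No | General | $\epsilon^{-2}\ell\log\ell$ | $\epsilon^{-3}\ell\log\ell$ |
| Attainable (Theorem 3) | No | White Gaussian | $\epsilon^{-2}\ell\log^2\ell$ | $\epsilon^{-3}$ |

TABLE I: Orders of the costs on a fixed network, with $\ell=\log(1/\epsilon)$. The last three rows concern Algorithm 1 with bounded effective steps.

The closest result in form is the series test of [7] for time-uniform rates of centralized SGD on smooth convex functions, which also uses dyadic phases. The cost of an unknown horizon for clipped SGD is studied in [8]. Our proofs use several earlier ideas. Drori and Shamir [6] let noise in fresh coordinates raise the objective, and oracles which reveal a derivative only rarely appear in [5]. The view of decentralized gradient descent as descent on a penalized function is from [9], [10]. Lemma 5 is a variant of the entropy estimates for Langevin algorithms in [11], [12], proved by the time-reversal comparison of stochastic thermodynamics [13].

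**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector in $R^m$, and set $P=I-\mathbf 1\mathbf 1^T/m$. For $X=[x_1,\dots,x_m]$, we set $|X|^2=\frac1m\sum_i\|x_i\|^2$ and $\nabla F(X)=[\nabla f_1(x_1),\dots,\nabla f_m(x_m)]$. A bar over a vector or matrix denotes the average over the nodes. The history before round $t$ is $\mathcal F_t$.

## II. Problem Formulation

### A. The Decentralized Stochastic Optimization Problem

We fix positive numbers $L,\Delta,\sigma_G,\sigma_g,\sigma_c$, called the *problem constants*.

**Assumption 1.** Each $f_i:R^d\to R$ has an $L$-Lipschitz gradient, $f(0)-\inf f\le\Delta$, and for all $x$,
$$\frac1m\sum_{i=1}^m\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_G^2 .$$

A query of node $i$ at $x_i(t)$ returns $g_i(t)$, where
$$E[g_i(t)\mid\mathcal F_t]=\nabla f_i(x_i(t)),\qquad E[\|g_i(t)-\nabla f_i(x_i(t))\|^2\mid\mathcal F_t]\le\sigma_g^2 .$$

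### B. Network Model

**Assumption 2.** The $m\ge2$ nodes form a connected undirected graph with neighborhoods $\mathcal N_i$. The weight matrix $W$ is symmetric and doubly stochastic, with $W_{ij}>0$ exactly when $j\in\mathcal N_i\cup\{i\}$.

Hence the spectral norm $\omega$ of $W-\mathbf 1\mathbf 1^T/m$ is less than 1.

### C. Communication Noise Model

Node $i$ receives $x_j(t)+n_{ji}(t)$ from each neighbor $j$, where
$$E[n_{ji}(t)\mid\mathcal F_t]=0,\qquad E[\|n_{ji}(t)\|^2\mid\mathcal F_t]\le\sigma_c^2 .$$
The oracle errors and link noises of round $t$ are independent given $\mathcal F_t$. As in [1], their distributions may vary with time.

An *instance* consists of a dimension, functions, oracles and link noises satisfying these conditions. We denote the class of all instances by $\mathcal P$. The subclass $\mathcal P_w$ consists of those with *white Gaussian* channel noise, meaning that $n_{ji}(t)\sim N(0,\sigma_c^2I/d)$ given $\mathcal F_t$. The gradient noise in $\mathcal P_w$ is still general.

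## III. Parameter Schedules and Complexity Results

### A. Algorithm Description

A *schedule* is any deterministic sequence of parameters $\eta_t\ge0$, $c_t\in[0,1]$ and $\theta_t\in(0,1]$. It may depend on the network and the problem constants. We call $\gamma_t=\eta_t/\theta_t$ the *effective step*.

**Algorithm 1** (the method of [1], run with a schedule). Initialize $x_i(0)=0$. In round $t=0,1,\dots$, each node $i$ does the following.

1. Draw $\chi_i(t)\sim Bernoulli(\theta_t)$, independently of everything else.
2. Compute $g_i(t)$ if $\chi_i(t)=1$.
3. Exchange estimates with the neighbors and update
$$x_i(t+1)=x_i(t)-\gamma_t\chi_i(t)g_i(t)+c_t\sum_{j\in\mathcal N_i}W_{ij}\big(x_j(t)+n_{ji}(t)-x_i(t)\big).\tag{1}$$

### B. Necessary and sufficient conditions on the costs

Let $G_k=E\|\nabla f(\bar x(k))\|^2$ and $D_k=E|X(k)P|^2$. We use the accuracy criterion of [1].

**Definition 1.** For a schedule and a class of instances, $K(\epsilon)$ is the least $K\ge1$ such that every instance in the class satisfies
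$$\frac1K\sum_{k<K}G_k\le\epsilon,\qquad \frac1K\sum_{k<K}D_k\le\epsilon .\tag{2}$$
The expected number of gradients per node is then $N(\epsilon)=\sum_{t<K(\epsilon)}\theta_t$. Both costs are infinite if no such $K$ exists.

**Theorem 1.** *There are constants $C$ and $j_*$, depending only on $W$ and the problem constants, such that every schedule satisfies, on $\mathcal P$,*
$$\sum_{j\ge j_*}\frac{8^j}{K(2^{-j})}\le C.\tag{3}$$
*If also $\gamma_t\le\Gamma$ for all $t$, then on both $\mathcal P$ and $\mathcal P_w$, with constants which may also depend on $\Gamma$,*
$$\sum_{j\ge j_*}\frac{4^j}{N(2^{-j})}\le C.\tag{4}$$

*Proof:* Given in Section IV-B.

A single term of (3) gives $K(\epsilon)=\Omega(1/\epsilon^3)$. Thus no time-varying tuning improves the round exponent of [1] on $\mathcal P$, even when $\epsilon$ is known. The full sums resemble Kraft's inequality for prefix codes: a schedule has a fixed budget to divide among the possible accuracies. The next result shows that every division is possible.

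**Theorem 2.** *Let $p_j,q_j>0$ $(j\ge1)$ satisfy $\sum_jp_j\le1$ and $\sum_jq_j\le1$. There is a schedule with $\gamma_t\le1$ such that, on $\mathcal P$,*
$$K(2^{-j})\le\frac{C\,8^j}{m\,p_j},\qquad N(2^{-j})\le\frac{C\,4^j}{m\,q_j}\qquad\text{whenever }2^j\ge Cm^2 .\tag{5}$$
*Here $C$ depends only on $\omega$ and the problem constants.*

*Proof:* Given in Section IV-C.

**Corollary 1.** *Fix the network and positive sequences $K_j,N_j$. Some schedule with bounded effective steps has $K(2^{-j})=O(K_j)$ and $N(2^{-j})=O(N_j)$ on $\mathcal P$, as $j\to\infty$, if and only if*
$$\sum_j\frac{8^j}{K_j}<\infty\qquad\text{and}\qquad\sum_j\frac{4^j}{N_j}<\infty .$$

Necessity is Theorem 1. For sufficiency, take $p_j\propto8^j/K_j$ and $q_j\propto4^j/N_j$ in Theorem 2. The corresponding rows of Table I follow because $\sum_{j\ge2} 1/(j\log^2j)$ converges and $\sum_{j\ge2}1/(j\log j)$ diverges.

**Theorem 3.** *Let $q_j>0$ satisfy $\sum_jq_j\le1$. There is a schedule with $\gamma_t\le1$ for which (5) holds on $\mathcal P_w$ with $p_j=1$ for every $j$. In particular, $K(\epsilon)=O(1/(m\epsilon^3))$ for all sufficiently small $\epsilon$, and (3) fails on $\mathcal P_w$.*

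*Proof:* Given in Section IV-C.

## IV. Complexity Analysis

For the lower bounds, we let the noise lift the iterates onto plateaus, from which they descend slowly. For the upper bounds, we show that the network average follows the gradient of a slightly modified objective, and we bound how far the noise can raise that objective.

### A. Auxiliary Results

Let $S_k=\sum_{t<k}\eta_t$. We associate with a schedule two sequences of amplitudes $a_r$ and times $t_r$, $r\ge1$, one for each source of noise.

*Scheme A (channel noise).* Set $t_r=r$ and $a_r=w_0\sigma_cc_{r-1}$, where $w_0=\min_i(1-W_{ii})>0$.

*Scheme B (gradient noise, $\gamma_t\le\Gamma$).* Let $H=16m\Gamma$. Cut time into consecutive windows $I_1,I_2,\dots$, closing each as soon as its sum of $\eta_t$ reaches $H$. Since $\eta_t\le\Gamma$, each such sum is at most $2H$. For every completed window, set
$$t_r=1+\max I_r,\qquad n_r=\sum_{t\in I_r}\theta_t\ge16m,\qquad a_r=\frac{H\sigma_g}{8\sqrt{mn_r}} .$$

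In either scheme, let $r(k)$ be the number of $r\ge1$ with $t_r\le k$, and define
$$b_r=1+\sum_{l=1}^ra_l^2,\qquad B_k=b_{r(k)},\qquad\alpha_r=a_r/b_r .$$
Since $\alpha_r^2\le1/b_{r-1}-1/b_r$, we have $\sum_r\alpha_r^2\le1$.

**Lemma 1 (Effect of accumulated noise).** For each scheme there is $\kappa_0>0$, depending only on $W$, the problem constants and, in Scheme B, $\Gamma$, with the following property. For every $K$ and $\lambda\in(0,1]$, some instance satisfies
$$G_k\ge\kappa_0\lambda\quad\text{for all }k<K\text{ with }\lambda S_k\le B_k .$$
The instance is in $\mathcal P$ for Scheme A and in $\mathcal P_w$ for Scheme B.

**Lemma 2 (Disagreement lower bound).** For every schedule there are numbers $y_t\ge0$ and an instance in $\mathcal P$ such that, for all $k$,
$$D_k\ge\sigma_G^2y_k^2,\qquad S_k\le y_k+2\sum_{t<k}c_ty_t .$$

**Lemma 3 (Summation over accuracies).** Let $\alpha_r,v_r\ge0$, $\sum_r\alpha_r^2\le1$ and $a>0$. Suppose that for each $j$ in a set $J$ of integers there is $R_j$ with $\sum_{r\le R_j}\alpha_rv_r\ge a2^j$. Then
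$$\sum_{j\in J}\frac{4^j}{\sum_{r\le R_j}v_r^2}\le\frac4{a^2}.$$

We now describe the schedule for Theorems 2 and 3. Replacing $q_j$ by $\frac13\sum_i2^{-|i-j|}q_i$ keeps its sum at most 1 and decreases no term by more than a factor 3. We may therefore assume that $q_{j+1}/q_j\in[1/2,2]$, and likewise for $p_j$ in Theorem 2.

The schedule has phases $j=j_0,j_0+1,\dots$. Phase $j$ lasts $T=T_j$ rounds and uses constant parameters:
$$T=\Big\lceil\frac{8^j}{mp_j}\Big\rceil,\qquad\eta=\frac{2^j}{T},\qquad c=2^{j/2}\eta,\qquad\theta=\min\Big\{1,\frac{Q\,4^j}{mq_jT}\Big\}.\tag{6}$$
Here $Q\ge1$ is a large constant, and $j_0$ is the least integer with $2^{j_0/2}\ge Qm$. Write $\delta=2^{-j/2}$ and $\rho_j=q_j/Q+m\delta$. Direct substitution gives
$$\eta=c\delta,\quad\eta T=\delta^{-2},\quad c\le m\delta^3,\quad \frac{c^2}m\le\frac{p_j}T,\quad\gamma\le m\delta^2\rho_j,\quad\sum_{j\ge j_0}\rho_j\le\frac5Q .\tag{7}$$
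In particular, $c\le1$, $\gamma\le1$ and $\eta\le\delta^3$.

**Lemma 4 (Modified objective).** Fix $M>0$ and let $Q$ be sufficiently large in terms of $M$, $\omega$ and the problem constants. For each phase there is a $2L$-smooth function $V$ such that, uniformly on $R^d$,
$$|V-f|=O(\delta),\qquad\|\nabla V-\nabla f\|=O(\delta).\tag{8}$$
Suppose that $E|\nabla F(X(s))|^2\le M$ for all $s<t$, and put $e_s=\overline{\nabla F}(X(s))-\nabla V(\bar x(s))$. Then, over the times $s\le t$ of any one phase, including its endpoint,
$$D_s=O(\delta^2),\qquad\eta\sum_sE\|e_s\|^2=O(m\delta).\tag{9}$$
The implied constants depend only on $M$, $\omega$ and the problem constants.

**Lemma 5 (Effect of white noise).** Let $V$ be $L'$-smooth and $x_{t+1}=x_t-\eta v_t+\xi_t$ for $0\le t<T$, where $\eta>0$. Assume that $x_t,v_t$ are square integrable and $\mathcal F_t$-measurable, and that $\xi_t\sim N(0,\sigma^2I/d)$ is independent of $\mathcal F_t$, with $\sigma>0$. Then
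$$\begin{aligned}E[V(x_T)-V(x_0)]\le{}&\eta\sum_{t<T}E\Big[\|v_t-\nabla V(x_t)\|^2+L'^2\big(\eta^2\|v_t\|^2+\sigma^2\big)\Big]\\&+L'\sigma^2+\frac{\sigma^2}{4\eta}\ln\Big(1+\frac{E\|x_T-x_0\|^2}{\sigma^2}\Big).\end{aligned}\tag{10}$$

*Proofs of Lemmas 1–5:* Given in Appendix A.

### B. Proof of Theorem 1

Let $\epsilon=2^{-j}$ with $j$ large. We may assume that $K=K(\epsilon)$ is finite, since otherwise the term in question is zero. Put $\lambda=4\epsilon/\kappa_0$. By Lemma 1 and (2), at least $3K/4$ of the indices $k<K$ satisfy
$$\lambda S_k>B_k\ge1 .\tag{11}$$

*Communication rounds.* Use Scheme A, and choose $j_*$ so that $\lambda\le1/2$ and $\epsilon\le\sigma_G^2/4$. Lemma 2 and (2) give
$$\sum_{k<K}y_k^2\le K\epsilon/\sigma_G^2 .\tag{12}$$
Hence at most $K/4$ indices have $y_k>1$, and some $k<K$ satisfies both (11) and $y_k\le1$. For this index $S_k>2$, so
$$2\sum_{t<k}c_ty_t\ge S_k-1\ge\frac{S_k}2>\frac{B_k}{2\lambda}.$$
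As $b_r\le B_k$ for $r\le k$, it follows that
$$\sum_{r=1}^K\alpha_ry_{r-1}\ge\frac{w_0\sigma_c}{4\lambda}=\frac{w_0\sigma_c\kappa_0}{16}\,2^j .$$
The sequences $\alpha_r$ and $y_r$ do not depend on $j$. Lemma 3 with $v_r=y_{r-1}$ and $R_j=K(2^{-j})$, together with (12), proves (3).

*Gradient computations.* Use Scheme B, and choose $j_*$ so that $\lambda\le\min\{1,1/(4H)\}$. Take $k<K$ satisfying (11). Then $4H<S_k\le2H(r(k)+1)$, so $S_k\le4Hr(k)$. With $v_r=1/a_r$,
$$\sum_{r=1}^{r(k)}\alpha_rv_r\ge\frac{r(k)}{B_k}>\frac1{4H\lambda}=\frac{\kappa_0}{16H}\,2^j,\qquad\sum_{r=1}^{r(k)}v_r^2\le\frac{64m}{H^2\sigma_g^2}N(2^{-j}).$$
Lemma 3 now gives (4). The instances used belong to $\mathcal P_w\subset\mathcal P$, so the argument applies to both classes. ■

### C. Proof of Theorems 2 and 3

Set $A=\Delta+L\sigma_c^2+1$ and $M=2(2LA+\sigma_G^2)+2L^2$. Until $Q$ is fixed, implied constants depend only on $\omega$ and the problem constants. We first show by induction that, for all $t$,
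$$Ef(\bar x(t))-\inf f\le A,\qquad D_t\le1 .\tag{13}$$
This holds at $t=0$. Suppose that it holds at all $s<t$. Smoothness gives $G_s\le2LA$, and Assumption 1 then gives $E|\nabla F(X(s))|^2\le M$. Lemma 4 therefore applies, and $D_t\le1$ for large $Q$. It remains to bound the objective.

*Descent within a phase.* Averaging (1) over the nodes gives
$$\bar x(s+1)=\bar x(s)-\eta\big(\nabla V(\bar x(s))+e_s\big)+\zeta_s+\xi_s .\tag{14}$$
Here $\zeta_s$ is the error due to sampling and skipping, and $\xi_s=\frac cm\sum_i\sum_{l\in\mathcal N_i}W_{il}n_{li}(s)$. Given $\mathcal F_s$, they are independent and have mean zero. The conditional variance of $\chi_ig_i/\theta$ is at most $(\sigma_g^2+\|\nabla f_i(x_i)\|^2)/\theta$. Thus, by (7),
$$E\|\zeta_s\|^2\le\frac{\eta\gamma(\sigma_g^2+M)}m=O\Big(\frac{\rho_j}T\Big),\qquad E\|\xi_s\|^2\le\frac{\sigma_c^2p_j}T .\tag{15}$$
For large $Q$ we have $\eta\le1/(2L)$, and smoothness of $V$ yields
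$$EV(\bar x(s+1))\le EV(\bar x(s))-\frac\eta2E\|\nabla V(\bar x(s))\|^2+\frac\eta2E\|e_s\|^2+LE\|\zeta_s+\xi_s\|^2 .$$
Let the phase start at time $s_0$, and let $s_0\le s_1\le\min\{t,s_0+T\}$. Summing and using (8), (9) and (15), we obtain
$$Ef(\bar x(s_1))+\frac\eta2\sum_{s=s_0}^{s_1-1}E\|\nabla V(\bar x(s))\|^2\le Ef(\bar x(s_0))+L\sigma_c^2p_j+O(\rho_j).\tag{16}$$

*General noise.* Add (16) over the phases up to time $t$. Since $\sum_jp_j\le1$,
$$Ef(\bar x(t))-\inf f\le\Delta+L\sigma_c^2+O(1/Q).\tag{17}$$
This is at most $A$ for large $Q$, which closes the induction for Theorem 2.

*White noise.* Now $p_j=1$. We claim that every phase which ends strictly before time $t$ satisfies
$$Ef(\bar x(s_0+T))\le Ef(\bar x(s_0))+O(\rho_j).\tag{18}$$
Count time from the start of this phase. To apply Lemma 5, we turn the non-Gaussian noise $\zeta_s$ into a small drift. Define
$$w_0'=0,\qquad w'_{s+1}=(1-\eta)w'_s+\zeta_s,\qquad x_s=\bar x(s)-w'_s .$$
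By orthogonality of the $\zeta_s$ and (15), $E\|w'_s\|^2=O(\rho_j/(\eta T))=O(\rho_j\delta^2)$. Equation (14) becomes
$$x_{s+1}=x_s-\eta v_s+\xi_s,\qquad v_s=\overline{\nabla F}(X(s))-w'_s .$$
The vector $\xi_s$ is isotropic Gaussian, with a total variance $0<\sigma^2\le\sigma_c^2/T$ that is constant over the phase. We bound the terms of (10), with $L'=2L$, in turn.

First, $\|v_s-\nabla V(x_s)\|\le\|e_s\|+(1+2L)\|w'_s\|$, so these terms contribute $O(\rho_j)$. Next, $E\|v_s\|^2=O(1)$, so the other non-logarithmic terms contribute
$$O(\eta^3T+\eta+1/T)=O(\delta).$$
Finally, $E\|x_T-x_0\|^2=O(\delta^{-4})$ and $T\le\delta^{-6}$. For $a\geq 0$ the map $u\mapsto u\ln(1+a/u)$ is nondecreasing, so the logarithmic term is at most
$$\frac{\sigma_c^2}{4\eta T}\ln\big(1+O(T\delta^{-4})\big)=O\big(\delta^2\ln(1/\delta)\big)=O(\delta).$$
Hence $EV(x_T)\le EV(\bar x(0))+O(\rho_j)$. Moreover,
$$V(\bar x(T))\le V(x_T)+\langle\nabla V(\bar x(T)),w'_T\rangle+L\|w'_T\|^2 .$$
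The last two terms have expectation $O(\delta)$ by (8), the induction hypothesis and the Cauchy–Schwarz inequality. Another use of (8) proves (18).

Apply (18) to the phases ending before $t$, and (16) to the remaining phase. This gives (17) and closes the induction for Theorem 3.

*Costs.* Fix $Q$ so that (13) holds. Over a full phase, (16) gives $\eta\sum_sE\|\nabla V(\bar x(s))\|^2=O(1)$. By (8) and (9),
$$\sum_{s\text{ in phase }j}(G_s+D_s)=O(1/\eta+T_j\delta^2)=O(2^{-j}T_j).$$
The sequences $8^j/p_j$, $4^j/p_j$ and $4^j/q_j$ at least double at each step. At the end of phase $j$, the algorithm has therefore used $O(8^j/(mp_j))$ rounds and $O(4^j/(mq_j))$ expected gradients per node. Both averages in (2) are then at most $2^{j_1-j}$, for a constant integer $j_1\ge0$. Stopping at the end of phase $j+j_1$ proves (5). ■

## V. Further Insights

*The power-law schedule.* Remark 1 of [1] uses $\eta_t\propto(1+t)^{-2/3}$, $c_t\propto(1+t)^{-1/2}$ and $\theta_t\propto(1+t)^{-1/3}$; we cap $c_t$ at 1. In Scheme A, $S_k$ has order $k^{1/3}$ and $B_k$ has order $\log k$. Applying Lemma 1 to $K/2\le k<K$ gives a worst-case error of $\Omega(K^{-1/3}\log K)$. This schedule therefore needs $\Omega(\epsilon^{-3}\log^3(1/\epsilon))$ rounds and $\Omega(\epsilon^{-2}\log^2(1/\epsilon))$ gradients on $\mathcal P$. A sharper analysis of the same schedule could not give Theorem 2.

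*The modified objective.* The descent estimate in [1] charges a multiple of $\sum_t\eta_tD_t$ to the objective. Under (6), this charge can be of order one in every phase. Lemma 4 shows that the bias caused by disagreement is itself a gradient, up to a summable error, so it does not accumulate.

*White noise.* Smoothness alone allows $T$ noise steps of variance $\sigma^2$ to raise the objective by order $T\sigma^2$. Lemma 1 realizes this increase with noise that changes direction in every round. Under white noise, the main term in (10) is instead the growth of entropy, which is logarithmic in the distance traveled.

*Scope.* Theorem 1 concerns recursion (1). A method which resets all estimates to zero and doubles its horizon avoids both overheads, because each reset discards the accumulated increase. The hard instances have dimension growing with the horizon, and their noise distributions vary with time. We have not optimized the dependence of the lower bounds on the network. We also do not claim that the round exponent in Theorem 3 is optimal on $\mathcal P_w$.

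## VI. Conclusion and Future Work

We characterized the worst-case costs of noisy consensus SGD with gradient skipping on a fixed network, over all deterministic schedules with bounded effective steps. Rounds and gradients each obey one summability condition, and the two conditions can be met together. The condition on rounds fails for white Gaussian channels. It remains open whether the same characterization holds in a fixed dimension, or for schedules which adapt to the observed data.

## Appendix

### A. Proofs of auxiliary results

We write $W_c=(1-c)I+cW$. For $c\in[0,1]$ this matrix is doubly stochastic, and its norm on the complement of $\mathbf 1$ is at most $1-(1-\omega)c$.

**Proof of Lemma 1:** Fix smooth functions $\varphi:R\to[0,1]$ and $\psi:R\to[0,3]$ with bounded first and second derivatives. We require $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$, and $\psi'=-1$ on $[0,1]$.

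Put $a_0=1$ and $s_r=2b_r/\lambda\ge1$. Give every node the same function
$$f=\kappa\,\psi\Big(\frac{z_0}{\sqrt{s_0}}\Big)+\kappa\sum_{r=1}^{r(K)}a_r^2\,\varphi\Big(\frac{u_r}{a_r}\Big)\psi\Big(\frac{z_r}{a_r\sqrt{s_r}}\Big),$$
where $z_0$ and the pairs $(u_r,z_r)$ are distinct coordinates. Terms with $a_r=0$ are omitted. The Hessian is block diagonal, with norm at most an absolute constant times $\kappa$. Also $f\ge0$ and $f(0)\le3\kappa$. Assumption 1 thus holds for small $\kappa$, independently of the schedule, $K$ and $\lambda$.

Let $\mathcal L_r$ be the event that every node has $u_r\ge a_r$ at time $t_r$. We choose noises which act only on the $u$-coordinates, do not act on $u_r$ from round $t_r$ on, and give $Pr\{\mathcal L_r\}\ge\pi_0:=2^{-m^2}$.

*Scheme A.* The gradients are exact. In round $r-1$, each link adds an independent fair sign times $\sigma_c$ to the coordinate $u_r$. Until this round $u_r=0$ at all nodes, because $\varphi'(0)=0$. If all signs are positive, node $i$ moves to $u_r=c_{r-1}\sigma_c(1-W_{ii})\ge a_r$. This has probability at least $\pi_0$.

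*Scheme B.* For the moment, let the links be noiseless. Put
$$\pi_r=\frac1{4mn_r},\qquad\beta_r=\frac{\sigma_g\sqrt{\pi_r}}2=\frac{2a_r}H .$$
Since $|\partial f/\partial u_r|\le3\kappa a_r\sup|\varphi'|$, a small enough $\kappa$ ensures $|\partial f/\partial u_r|\le\beta_r$ for every $r$. During $I_r$ the oracle is exact except in the coordinate $u_r$, where it returns
$$-\beta_r+\frac{\iota}{\pi_r}\Big(\frac{\partial f}{\partial u_r}+\beta_r\Big),$$
with a fresh $\iota\sim Bernoulli(\pi_r)$. This is unbiased and has variance at most $4\beta_r^2/\pi_r=\sigma_g^2$.

The probability that some call made during $I_r$ has $\iota=1$ is at most $mn_r\pi_r=1/4$. If there is no such call, node $i$ has $u_r=\beta_rU_i$ at time $t_r$, where
$$U_i=\sum_{t\in I_r}\gamma_t\sum_l\big(W_{c_{t_r-1}}\cdots W_{c_{t+1}}\big)_{il}\,\chi_l(t).$$
The mean of $U_i$ is $H'=\sum_{t\in I_r}\eta_t\ge H$. Its variance is at most $\sum_{t\in I_r}\gamma_t^2\theta_t\le\Gamma H'$. By Chebyshev's inequality, $Pr\{U_i<H/2\}\le4\Gamma/H=1/(4m)$. A union bound gives $Pr\{\mathcal L_r\}\ge1/2\ge\pi_0$.

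*The slow descent.* On $\mathcal L_r$, all nodes keep $u_r\ge a_r$ from time $t_r$ on. Indeed, the $u_r$-derivative vanishes there, and the consensus step takes convex combinations. Let $\mathcal L_0$ be the sure event.

Define $\Lambda_k=\sum_{t<k}\gamma_t\sum_i\chi_i(t)$, so that $E\Lambda_k=mS_k$. For $0\le z_r\le a_r\sqrt{s_r}$, we have
$$0\le-\partial f/\partial z_r\le\kappa a_r/\sqrt{s_r}.$$
If $\kappa\Lambda_k\le s_r$, induction on $t\le k$ therefore shows that every node satisfies
$$0\le z_r(t)\le\kappa a_r\Lambda_t/\sqrt{s_r}\le a_r\sqrt{s_r}.$$
Choose $\kappa\le\pi_0/(2m)$. If $S_k\le s_r$, Markov's inequality gives $Pr\{\kappa\Lambda_k>s_r\}\le\pi_0/2$. If also $r\le r(k)$, then with probability at least $\pi_0/2$ all nodes satisfy the above constraints on $u_r$ and $z_r$ at time $k$. Their average does too, so $|\partial f/\partial z_r|=\kappa a_r/\sqrt{s_r}$ at $\bar x(k)$.

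Now suppose that $\lambda S_k\le B_k$, and consider the indices $0\le r\le r(k)$ with $b_r\ge B_k/2$. They satisfy $S_k\le s_r\le2B_k/\lambda$, and their values $a_r^2$ sum to at least $B_k/2$. Hence
$$G_k\ge\frac{\pi_0\kappa^2}2\cdot\frac{B_k/2}{2B_k/\lambda}=\frac{\pi_0\kappa^2\lambda}8 .\tag{19}$$

Finally, to place Scheme B in $\mathcal P_w$, append unused coordinates and add white channel noise. On the used coordinates, this noise is $\sigma_c/\sqrt d$ times a standard Gaussian array of fixed size. For fixed Bernoulli variables, the iterates depend continuously on it. By Fatou's lemma, the lower limit of each $G_k$ as $d\to\infty$ is at least its noiseless value. Only finitely many $k$ are involved, so (19) proves the lemma for large $d$, with $\kappa_0=\pi_0\kappa^2/16$. ■

**Proof of Lemma 2:** Choose $v\perp\mathbf 1$ with $\|v\|^2=m$ and $Wv=(1-\mu)v$, where $0<\mu\le2$. In dimension one, let $f_i(x)=\sigma_Gv_ix$. Then $f=0$ and Assumption 1 holds. Taking expectations in (1) gives $Ex_i(t)=-\sigma_Gv_i\tilde y_t$, where
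$$\tilde y_0=0,\qquad\tilde y_{t+1}=(1-\mu c_t)\tilde y_t+\eta_t .$$
Summation gives $S_k=\tilde y_k+\mu\sum_{t<k}c_t\tilde y_t$, and Jensen's inequality gives $D_k\ge\sigma_G^2\tilde y_k^2$. Take $y_t=|\tilde y_t|$. ■

**Proof of Lemma 3:** Regard $\alpha$ and $v$ as step functions with values $\alpha_r,v_r$ on $(r-1,r]$. For $j\in J$, let $\mathcal I_j\subset[0,R_j]$ be the interval between the first points at which $\int_0^x\alpha v$ reaches $a2^{j-1}$ and $a2^j$. These intervals have disjoint interiors. By the Cauchy–Schwarz inequality,
$$a^24^{j-1}\le\Big(\int_{\mathcal I_j}\alpha^2\Big)\sum_{r\le R_j}v_r^2 .$$
Divide by the last factor and sum over $j$. ■

**Proof of Lemma 4:** Take $Q$ large enough that $\delta L\le(1-\omega)/2$, and define
$$V(x)=\min_{Y\mathbf 1=0}\Big\{\frac1m\sum_if_i(x+Y_i)+\frac1{2\delta m}\operatorname{tr}\big(Y(I-W)Y^T\big)\Big\},$$
where $Y_i$ is the $i$th column of $Y$. In the norm $|\cdot|$, the expression in braces is $(1-\omega)/(2\delta)$-strongly convex in $Y$. At $Y=0$ its value is $f(x)$, and its gradient is $\nabla F(x\mathbf 1^T)P$, which has norm at most $\sigma_G$. Its unique minimizer $Y^*(x)$ therefore satisfies
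$$|Y^*(x)|\le\frac{2\delta\sigma_G}{1-\omega},\qquad0\le f(x)-V(x)\le\frac{\delta\sigma_G^2}{1-\omega}.$$
Strong convexity also shows that $Y^*$ is Lipschitz with constant $2\delta L/(1-\omega)\le1$. By the envelope theorem,
$$\nabla V(x)=\overline{\nabla F}\big(x\mathbf 1^T+Y^*(x)\big).$$
This proves (8) and the $2L$-smoothness of $V$. It also gives $\|e_s\|\le L|X(s)P-Y^*(\bar x(s))|$. Since $\eta=c\delta$, the optimality condition can be written as
$$Y^*=Y^*W_c-\eta\nabla F(x\mathbf 1^T+Y^*)P .\tag{20}$$

Count time from the start of the phase, and let $\|\cdot\|_2$ denote the root mean square of $\|\cdot\|$ or $|\cdot|$. The update has the form
$$X(s+1)=X(s)W_c-\eta\nabla F(X(s))+\Xi_s ,$$
where the $\Xi_s$ are martingale differences. By (7) and the hypothesis,
$$\|\Xi_s\|_2^2\le c^2\sigma_c^2+\eta\gamma(\sigma_g^2+M)=O(cm\delta^3).$$
Define $Z_0=0$ and $Z_{s+1}=Z_sW_c+\Xi_sP$. Orthogonality gives $\|Z_s\|_2^2=O(m\delta^3)$. The remainder $Y(s)=X(s)P-Z_s$ satisfies
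$$Y(s+1)=Y(s)W_c-\eta\nabla F(X(s))P .$$

Fix a time $k$ covered by the lemma, and put $Y^*=Y^*(\bar x(k))$ and $\varrho=1-(1-\omega)c/2$. Subtracting (20) gives, on every sample path and for $s<k$,
$$|Y(s+1)-Y^*|\le\varrho\,|Y(s)-Y^*|+\eta L\big(\|\bar x(s)-\bar x(k)\|+|Z_s|\big).\tag{21}$$
The update also gives
$$\|\bar x(s)-\bar x(k)\|_2=O\Big(\eta(k-s)+\sqrt{cm\delta^3(k-s)}\Big).$$
Unroll (21), apply Minkowski's inequality, and use $\sum_{n\ge1}\varrho^{n-1}n^a=O(c^{-1-a})$ for $a\in\{0,\frac12,1\}$. The forcing terms total $O(\delta^2+\delta\sqrt{m\delta^3})$. Adding back $Z_k$, we obtain
$$\|X(k)P-Y^*(\bar x(k))\|_2\le\varrho^k\big(\sqrt{D_0}+O(\delta)\big)+O\big(\sqrt{m\delta^3}\big).\tag{22}$$

We have $m\delta\le1$ and $\varrho^T\le\exp(-(1-\omega)\delta^{-3}/2)=O(\delta)$. Thus a phase which starts with $D_0\le1$ ends with $D_T=O(\delta^2)$, and this is at most 1 for large $Q$. The first phase starts with zero disagreement, so every phase starts with $D_0=O(\delta^2)$.

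Now (22) gives $D_k=O(\delta^2)$ throughout the phase, and
$$\eta\sum_kE\|e_k\|^2=O\big(\eta\delta^2/c+\eta Tm\delta^3\big)=O(m\delta).\qquad■$$

**Proof of Lemma 5:** By conditioning on $\mathcal F_0$ and using Jensen's inequality at the end, we may take $x_0$ to be deterministic. We may also assume that $V$ has bounded third derivatives. Indeed, convolution with a narrow symmetric mollifier preserves $L'$-smoothness and changes $V$ and $\nabla V$ by uniformly small amounts.

Fix an integer $n$. On an enlarged probability space, write each $\xi_t$ as a sum of $n$ independent $N(0,sI)$ vectors, where $s=\sigma^2/(nd)$. List these vectors as $\xi'_0,\dots,\xi'_{R-1}$, with $R=nT$. Let $\xi_*\sim N(0,\sigma^2I/d)$ be independent of everything else. With $\tau=\eta/n$ and $v'_k=v_{\lfloor k/n\rfloor}$, define
$$z_0=x_0+\xi_*,\qquad z_{k+1}=z_k-\tau v'_k+\xi'_k,\qquad U_k=\nabla V(z_k).$$
Then $z_R=x_T+\xi_*$.

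Let $h$ denote differential entropy. The vector $\xi'_k$ is independent of $(z_0,\dots,z_k,v'_k)$. The chain rule in forward time therefore gives
$$h(z_0,\dots,z_R)\ge h(\xi_*)+\frac{Rd}2\ln(2\pi es).$$
In reverse time it gives $h(z_0,\dots,z_R)\le h(z_R)+\sum_kh(z_k\mid z_{k+1})$. Comparison with the $N(0,sI)$ density yields
$$h(z_k\mid z_{k+1})\le h(z_{k+1}-z_k-\tau U_{k+1})\le\frac d2\ln(2\pi s)+\frac{E\|\xi'_k-\tau(v'_k+U_{k+1})\|^2}{2s}.$$
Since a Gaussian maximizes entropy for a given second moment,
$$h(z_R)-h(\xi_*)\le\frac d2\Phi,\qquad\Phi:=\ln\Big(1+\frac{E\|x_T-x_0\|^2}{\sigma^2}\Big).$$
Combine these bounds, using $E\|\xi'_k\|^2=sd$ and $E\langle\xi'_k,v'_k\rangle=0$. The result is
$$\sum_kE\langle\xi'_k,U_{k+1}\rangle\le\frac\tau2\sum_kE\|v'_k+U_{k+1}\|^2+\frac{\sigma^2\Phi}{2\eta}.\tag{23}$$

By the trapezoidal rule, $V(z_{k+1})-V(z_k)$ equals $\frac12\langle U_k+U_{k+1},\xi'_k-\tau v'_k\rangle$ up to an error of order
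$$\min\{\|z_{k+1}-z_k\|^2,\|z_{k+1}-z_k\|^3\}\le8\|\xi'_k\|^3+4\tau^2\|v'_k\|^2 .$$
The expected sum of these errors tends to zero as $n\to\infty$. So does the expected sum of $\tau\|v'_k\|\|U_{k+1}-U_k\|$. Since $E\langle U_k,\xi'_k\rangle=0$, inequality (23) gives
$$\begin{aligned}E[V(z_R)-V(z_0)]&=\sum_kE\Big[\tfrac12\langle\xi'_k,U_{k+1}\rangle-\tau\langle v'_k,U_{k+1}\rangle\Big]+o(1)\\&\le\frac\tau4\sum_kE\|v'_k-U_{k+1}\|^2+\frac{\sigma^2\Phi}{4\eta}+o(1).\end{aligned}$$
For $t=\lfloor k/n\rfloor$ we have $E\|z_{k+1}-x_t\|^2\le\eta^2E\|v_t\|^2+2\sigma^2$. Hence
$$E\|v'_k-U_{k+1}\|^2\le2E\|v_t-\nabla V(x_t)\|^2+2L'^2\big(\eta^2E\|v_t\|^2+2\sigma^2\big).$$
Removing $\xi_*$ changes each of $EV(z_0)$ and $EV(z_R)$ by at most $L'\sigma^2/2$. Letting $n\to\infty$ proves (10). ■
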